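# A Min-Cut Theorem for the Dynamic Jamming Game of Real-Time Status Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor sends status updates across a network, and an attacker tries to keep the receiver's information stale. We adopt the link model of Xiao and Sun: transmissions take no time, the system can sense jamming, and a link can be jammed only directly after it is used, for at most $A^{\max}$ time units. The attacker may follow any history-dependent strategy whose long-run jamming time is almost surely at most $A^{\rm avg}$ per sample. We solve this game on every directed network of identical links and for every nondecreasing penalty of the age of information. The value depends on the network only through the size $K$ of a minimum cut. It is given by an explicit finite program, and both players have deterministic strategies that guarantee it on every sample path. For the average age, the optimal defense is a backoff rule with explicit thresholds. For fixed $K$ and small $p=A^{\rm avg}/A^{\max}$, the resulting age has order $A^{\max}p^{1/2}$, whereas the best i.i.d. attack on $K$ parallel links achieves only order $A^{\max}p^{1-2^{-K}}$. The min-cut formula extends to broadcast, but can fail by an unbounded factor for multicast, even with network coding.

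## I. Introduction

A monitor or controller acts on the last sample it has received. The *age of information* is the time since that sample was taken [2]. A jammer can harm such a system without destroying a single packet, because it is enough to hold the channel while the last sample grows old.

Xiao and Sun [1] formulated this conflict as a dynamic game on one link. Each transmission reveals itself to an attacker, who then occupies the link for an i.i.d. time with bounded maximum and mean. At equilibrium, the attacker jams either for the maximum time or not at all, and the system waits until the age reaches a fixed level. Time-varying and non-Markovian attacks were left open.

The standard defense against a jammer that follows transmissions is diversity: the system keeps other frequencies or routes available. In the model of [1], diversity changes the nature of the game. An unused route cannot be jammed, so it is a reserve that the system must decide when to spend. The attacker can draw the reserves out one at a time, release some routes while holding others, or abandon an attack halfway. The state now includes the elapsed time of every jam in progress, and the stages are no longer independent.

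In this paper we determine how much timeliness a network can guarantee against such an attacker. We keep the link model of [1], assume that all links are identical, and impose the energy budget along sample paths. Our contributions are as follows.

- We find the value and an equilibrium for every network and every nondecreasing age penalty, with no restriction on either player's memory. Only the size $K$ of a minimum cut matters (Theorem 1).
- For the average age, we give an optimal rule with one threshold for each number of jammed routes. We also find the exact budget beyond which more energy is useless to the attacker (Theorem 2).
- We show that the i.i.d. assumption, which loses nothing for the average age on one link, underestimates the attacker by an unbounded factor on two or more parallel links (Theorem 3).
- We show that the min-cut formula holds for broadcast and can fail by an unbounded factor for multicast (Theorem 4).

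## II. Related Works

The closest work is [1], which treats one link, a linear penalty and i.i.d. jamming, using the sampling theory of [3]. Other adversarial models include a static power game [4] and optimal attacks on a single link [7]. Banerjee and Ulukus [5] study slotted jamming with subcarrier diversity. They obtain approximation guarantees, and equilibria when the scheduler is restricted to stationary randomized policies. Kaswan and Ulukus [6] derive scaling laws for gossip networks in which jammers cut links. We know of no earlier exact solution of an age jamming game on general networks.

Without an attacker, Akar and Ulukus [8] analyze specific waiting policies for two parallel servers. For a sensor with a finite battery and Poisson recharges, the optimal policy has one threshold per battery level [9], [10], and the smallest threshold equals the optimal average age. Theorem 2 has the same form, with idle routes in place of energy units. The difference is that our units are returned by an adversary who watches the policy.

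Our attacker adjusts a price on energy as its savings change. This idea comes from approachability [11] and virtual queues [12]. Our multicast example uses the directed Steiner tree construction of Zosin and Khuller [15]. The main new ingredient is a first-fit labeling of waiting times, which converts a defense against one simple family of attacks into a defense against all attacks.

## III. System Model and Problem Formulation

### A. System Model

The network is a finite directed multigraph with a sensor $s$ and a receiver $d$. Parallel links may represent frequency channels. Let $K\ge1$ be the smallest number of links whose removal disconnects $d$ from $s$. We abbreviate
$$M=A^{\max}>0,\qquad m=A^{\rm avg}>0 .$$

The sensor takes samples at times $0=S_0<S_1<\cdots$, and $n(T)$ is the number of samples in $(0,T]$. The *stamp* of a node is the time of the newest sample that has reached it. All stamps are initially $0$. A transmission on a link $(u,v)$ raises the stamp of $v$ to that of $u$, if the latter is larger. A packet may therefore carry everything its sender knows, and our lower bounds also cover network coding. The age $\Delta(t)$ is $t$ minus the stamp of $d$.

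Bounded intervals contain finitely many samples and transmissions. A link is used at most once per instant, but a sample may cross several links in one instant. All links are initially idle.

**Assumption 1.** Transmissions take no time and cannot be made on a jammed link. The system sees which links are jammed. A link used at time $t$ can be jammed during $(t,t+A)$, where $0\le A\le M$. No other jamming is possible.

The attacker need not choose $A$ in advance. Within one instant, expiring jams end first and the system acts next. If the system transmits, the attacker may then respond by starting or stopping jams.

Let $E(T)$ be the jamming time in $[0,T]$, summed over all links.

**Assumption 2.** Against every policy, almost surely,
$$\limsup_{T\to\infty}\frac{E(T)-m\,n(T)}{T}\le0 .$$

This is the sample-path form of the average constraint in [1]. With $K$ parallel links, the model also describes an attack on the feedback channel: the sensor may have $K$ unacknowledged packets, and the attacker delays the acknowledgments.

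### B. Game Formulation

A *policy* $\pi$ chooses the samples and the transmissions of all nodes. An *attack* $\sigma$ chooses the jams, subject to Assumptions 1 and 2. Both may be randomized and may depend on the whole past. Given a nondecreasing penalty $g:[0,\infty)\to[0,\infty)$, the system minimizes and the attacker maximizes
$$J(\pi,\sigma)=\limsup_{T\to\infty}\frac1T\int_0^T g(\Delta(t))\,dt .$$
Examples are the average age, the fraction of time that the age exceeds a deadline, and the error variance of a linear Gaussian plant as a function of the age.

**Definition 1.** A pair $(\pi^*,\sigma^*)$ is an *equilibrium with value* $V$ if, for all $\pi$ and $\sigma$, almost surely
$$J(\pi^*,\sigma)\le V\le J(\pi,\sigma^*).$$

## IV. Main Result

### A. Characterization of the Value

Let $G(x)=\int_0^x g$, which is convex. For parameters $\lambda,\mu\ge0$, define the convex functions
$$f_j(x)=G(x)-\lambda x+\mu(m-jx),\qquad j=0,\dots,K .$$
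Here $\lambda$ is a target penalty rate and $\mu$ is a price on jamming time. Thus $f_j(x)$ is the attacker's net gain from an update interval of length $x$ during which it holds $j$ links.

Let $V_K$ be the minimum of $\lambda$ over all $\lambda,\mu\ge0$ and $L_0,\dots,L_K\in[0,M]$ such that
$$f_0(L_0)\le0, \tag{1}$$
$$\sum_{j=1}^k f_j(L_j)\le0\quad\text{for }k=1,\dots,K, \tag{2}$$
$$\sum_{j=1}^K L_j\ge M. \tag{3}$$
For fixed $(\lambda,\mu)$, this is a convex feasibility problem.

**Theorem 1.** *Under Assumptions 1 and 2, for every network with minimum cut $K$ and every nondecreasing penalty $g$, the game has an equilibrium with value $V_K$. More precisely:*

*(i) There are a deterministic policy $\pi^*$ and a constant $\mu\ge0$ such that, on every play and for every $T$,*
$$\int_0^T g(\Delta(t))\,dt\le V_KT+\mu\big(E(T)-m\,n(T)\big)+G(M). \tag{4}$$

*(ii) There are a deterministic attack $\sigma^*$ and a constant $C=C(K,M,m,g)$ such that, on every play and for every $T$, we have $E(T)\le m\,n(T)$ and*
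$$\int_0^T g(\Delta(t))\,dt\ge V_KT-C(1+\sqrt T). \tag{5}$$

*Proof:* See Section V. ∎

The constraints describe a defense against one kind of attack, which we call a *pursuit*. The attacker jams each link of a minimum cut as it is used, and eventually releases them all together. The system waits $L_j$ while $j$ links are held. Constraint (1) makes it unprofitable for the attacker to rest and save energy. Constraint (2) makes the pursuit unprofitable wherever it is abandoned. Constraint (3) makes the waits last until the first jam must end. The theorem shows that no other pattern of holding and releasing links does better than resting and pursuing.

### B. The Average Age

For $\lambda>0$ and $0\le\mu\le\lambda^2/(2m)$, let
$$\beta_j(\lambda,\mu)=\lambda+j\mu+\sqrt{(\lambda+j\mu)^2-2\mu m},\qquad j=1,\dots,K .$$
By Menger's theorem, there are $K$ link-disjoint paths from $s$ to $d$. Fix such paths. Call a path *busy* if one of its links is jammed, and *clear* otherwise. Let $N(t)$ be the number of busy paths seen by the system at time $t$.

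**Theorem 2.** *In the setting of Theorem 1, let $g(x)=x$. Then $V_K$ is the smallest $\lambda>0$ such that*
$$\sum_{j=1}^K\beta_j(\lambda,\mu)\ge M\quad\text{for some }\mu\in[0,\lambda^2/(2m)]. \tag{6}$$
*Take such a $\mu$ for $\lambda=V_K$, and set $\beta_0=V_K$ and $\beta_j=\beta_j(V_K,\mu)$. The following policy satisfies (4): send a new sample along a clear path as soon as*
$$N(t)<K\quad\text{and}\quad\Delta(t)\ge\beta_{N(t)} .$$
*Moreover:*

*(a) If $m\le M$, then $V_1=M\sqrt m/(\sqrt M+\sqrt m)$.*

*(b) With $w=\sqrt{2mM/(K(K+1))}$, we have $w-\frac{2m}{K+1}\le V_K\le w$.*

*(c) $V_K\le \frac{M}{2K}$, with equality if and only if $m\ge\frac{K+1}{2K}M$.*

*Proof:* See Appendix D. ∎

The value in (a) is the water level $\beta^*$ of [1], which is also the equilibrium average age there. Under Assumption 2, memory is therefore of no use to an attacker of the average age on one link. By (c), on a large cut a budget slightly above $M/2$ does as much harm as unlimited energy.

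### C. Comparison with I.I.D. Jamming

Consider $K$ parallel links. In an *i.i.d. attack*, each transmission that lowers the age triggers a jam on its link. The durations are drawn independently from one law on $[0,M]$ with mean at most $m$. Let $V_K^{\rm iid}$ be the supremum, over such laws, of $\inf_\pi\limsup_T\frac1T\mathbb E\int_0^T\Delta(t)\,dt$. This is the problem of [1] with $K$ links.

**Theorem 3.** *For $K$ parallel links and $p=m/M<1$,*
$$\tfrac12M\big(p^{1-2^{-K}}-p\big)\le V_K^{\rm iid}\le KMp^{1-2^{-K}} .$$

*Proof:* See Appendix E. ∎

Against i.i.d. jamming, every additional link improves the exponent of $p$. Against an adaptive attacker, the exponent stays at $1/2$ by Theorem 2(b). For each $K\ge2$, the ratio $V_K/V_K^{\rm iid}$ thus tends to infinity as $p\to0$.

### D. Several Receivers

**Theorem 4.** *Let Assumptions 1 and 2 hold.*

*(a) Suppose that every node other than $s$ is a receiver, and let $K\ge1$ be the smallest of their minimum cuts. If the payoff is the largest $J$ among the receivers, the value is $V_K$.*

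*(b) Let $g(x)=x$. For every integer $k\ge1$, there is a network whose receivers all have the same minimum cut $K$ and which has the following property. If $m/M$ is at least the number of links, one attack forces the long-run age, averaged over the receivers, to be at least $\frac{k+1}{2}V_K$ under every policy.*

*Proof:* See Appendix F. ∎

For throughput, network coding attains the min-cut bound in multicast [14]. Part (b) shows that the analogous statement for timeliness is false.

## V. Proof of Main Result

We first construct the sampling policy and then the attack. Both constructions use the following facts.

**Lemma 1.** *The minimum defining $V_K$ is attained at a point where all $L_j>0$. Also, $V_K\le \frac KM G(\frac MK)\le g(M)$.*

*Proof:* See Appendix A. ∎

### A. Equilibrium Sampling Policy

Fix a minimizer as in Lemma 1, so that $\lambda=V_K$. Constraint (2) controls only prefix sums, and a single term $f_j(L_j)$ may be positive. If the system simply waited $L_j$ whenever $j$ paths were busy, the attacker could collect that term repeatedly. We prevent this by reordering the waits.

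A *level sequence* is a sequence $\ell_1,\ell_2,\ldots$ in $\{0,\dots,K\}$ with $\ell_1=0$ and $\ell_{n+1}\le\ell_n+1$. Its *labels* are defined recursively. If $\ell_n=0$, then $a_n=0$. Otherwise, $a_n$ is the smallest positive integer that does not occur among the preceding $\ell_n-1$ labels.

**Lemma 2.** *For every level sequence and every $n$:*

1. *$a_n\le\ell_n$.*
2. *If $\ell_n=K$, then $a_{n-K+1},\dots,a_n$ is a permutation of $1,\dots,K$.*
3. *$\sum_{r=1}^n f_{a_r}(L_{a_r})\le0$.*

*Proof:* See Appendix B. ∎

The policy sends each sample $n\ge1$ immediately along one clear path, and makes no other transmissions. A path is then busy only during an interval of length at most $M$ that starts when the path is used. Hence $N$ is nonincreasing on $(S_{n-1},S_n]$. Write
$$X_n=S_n-S_{n-1},\qquad k_n=N(S_n-),\qquad i_n=N(S_n).$$
Then $k_1=0$, $i_n\le k_n$, and $k_{n+1}\le i_n+1$. It follows that *every* choice $\ell_n\in\{i_n,k_n\}$ gives a level sequence.

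A release in the middle of a wait can produce an interval whose length is none of the $L_j$. To account for this, the policy keeps a probability law on level sequences. The law is only a bookkeeping device. It is determined by the observed history, and nothing is ever drawn from it. In this subsection, $\mathbb E$ refers to this law, with the play held fixed.

Suppose that independent variables $\ell_r\in\{i_r,k_r\}$ have been defined for $r<n$, and that
$$\mathbb E\,L_{a_r}=X_r. \tag{7}$$
For $j\le i_{n-1}+1$, let $\theta_n(j)$ be the value of $\mathbb E\,L_{a_n}$ when $\ell_n$ is set to $j$. For $n=1$, only $j=0$ is needed.

**Policy $\pi^*$.** Send sample $n$ at the first time $t>S_{n-1}$ at which
$$N(t)<K\quad\text{and}\quad t-S_{n-1}\ge\theta_n(N(t)).$$

This time exists because $N$ is a right-continuous step function between transmissions. All paths are clear after $M$ time units, so $0<\min_jL_j\le X_n\le M$.

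**Lemma 3.** *We have $\theta_n(i_n)\le X_n\le\theta_n(k_n)$.*

*Proof:* The first inequality is the sending condition. If $k_n<K$, the second holds because that condition failed just before $S_n$.

Let $k_n=K$. The $K$ busy paths were last used by $K$ different samples, and the oldest of these has index at most $n-K$. Its path is still busy just before $S_n$. Therefore
$$X_{n-K+1}+\dots+X_{n-1}+X_n=S_n-S_{n-K}\le M .$$
On the other hand, Lemma 2(2), (7) and (3) give
$$X_{n-K+1}+\dots+X_{n-1}+\theta_n(K)=\sum_{j=1}^KL_j\ge M .$$
Hence $X_n\le\theta_n(K)$. ∎

By Lemma 3, we can give $\ell_n$ a law on $\{i_n,k_n\}$, independent of the earlier levels, for which (7) holds at $r=n$. This completes the recursive definition of $\pi^*$.

We now prove (4). The paths are link-disjoint, so at least $k_n$ links are jammed throughout $(S_{n-1},S_n)$. Thus
$$G(X_n)-\lambda X_n+\mu\big(m-E(S_n)+E(S_{n-1})\big)\le f_{k_n}(X_n). \tag{8}$$
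By (7), Jensen's inequality, and $a_n\le\ell_n\le k_n$,
$$f_{k_n}(X_n)\le\mathbb E\,f_{k_n}(L_{a_n})\le\mathbb E\,f_{a_n}(L_{a_n}).$$
Sum over $n\le n(T)$. By Lemma 2(3), the right-hand sides have a nonpositive sum. Since $S_{n(T)}\le T$ and $E$ is nondecreasing,
$$\sum_{n\le n(T)}G(X_n)\le\lambda T+\mu\big(E(T)-m\,n(T)\big).$$
The unfinished interval adds a penalty of at most $G(M)$. This proves (4).

### B. Equilibrium Jamming Strategy

Keep $\lambda=V_K$, but now let $\mu$ vary. Put $h(x)=G(x)-V_Kx$. Since $V_K\le g(M)$, the function $h$ is nondecreasing on $[M,\infty)$. Hence
$$h(x)\ge h(\min\{x,M\})\ge-V_KM. \tag{9}$$

Partition the nodes into a sensor side and a receiver side, with exactly $K$ links directed from the first to the second. A *crossing* is an instant at which the largest stamp on the receiver side increases. At each crossing, one of these $K$ links is used. Choose one such link and call it the *crossing link*. There are at most $n(T)$ crossings in $[0,T]$. The age is at least the time since the last crossing, or since $0$ if there has been none.

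Starting at the first crossing, the attacker plays consecutive *episodes*. Each begins and ends at a crossing. An episode with price $\mu\ge0$ is played as follows, where $x_1,x_2,\ldots$ are the times between its crossings.

- **Rest.** If $f_0\ge0$ on $[0,M]$, jam nothing and end at the next crossing.
- **Pursuit.** Otherwise, jam the initial crossing link. At the $k$-th later crossing, end the episode if $\sum_{j\le k}x_j\ge M$ or $\sum_{j\le k}f_j(x_j)\ge0$. If neither holds, jam the new crossing link as well. Stop all jams when the episode ends, or $M$ time units after it began, whichever is earlier.

For a completed episode with $k$ intervals and total jamming time $e$, define its *gain* and *deficit* by
$$P=\sum_{j=1}^kh(x_j),\qquad D=e-km .$$

**Lemma 4.** *Whatever the system does, an episode has at most $K$ intervals and uses jamming time at most $KM$. If it is completed, then $P\ge\mu D$.*

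*Proof:* See Appendix C. ∎

It remains to choose the prices. Let $b=K\max\{M,m\}$, so that $|D|\le b$, and let $\bar\mu=V_KM/m$. Index the episodes by $r\ge1$. Define the attacker's savings by $B_1=0$ and $B_{r+1}=B_r-D_r$.

**Attack $\sigma^*$.** Play episode $r$ with price $\mu_r=\bar\mu\,\varphi_r(B_r)$, where
$$\varphi_r(u)=\min\Big\{1,\Big(2-\frac{u}{b\sqrt r}\Big)^+\Big\}.$$

If $B_r\le b$, then $\mu_r=\bar\mu$, and the episode is a rest by (9). A pursuit therefore starts only when the savings exceed its largest possible cost. It follows that $B_r\ge0$ for all $r$, and that $E(T)\le m\,n(T)$ for all $T$.

Let $\Psi_r(u)=\int_0^u\varphi_r$. For $u\ge0$, we have $0\le\Psi_r(u)\le2b\sqrt r$ and $\Psi_r(u)\le\Psi_{r+1}(u)$. Since $\varphi_r$ is Lipschitz with constant $1/(b\sqrt r)$,
$$\varphi_r(B_r)D_r\ge\Psi_r(B_r)-\Psi_r(B_{r+1})-\frac{b}{2\sqrt r}.$$
Summing over the first $R$ completed episodes and using Lemma 4, we obtain
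$$\sum_{r=1}^RP_r\ge\bar\mu\sum_{r=1}^R\varphi_r(B_r)D_r\ge-3\bar\mu b\sqrt R. \tag{10}$$

Fix $T$. Let $R$ be the last episode completed by time $T$ that has a positive price, with $R=0$ if there is none. Later completed episodes have $P_r\ge0$ by Lemma 4. At most $K$ links are jammed at once, so if $R\ge1$, then
$$m(R-1)-KT\le B_R<2b\sqrt R .$$
Thus $R=O(1+T)$, uniformly over plays.

The time before the first crossing and the unfinished episode consist of at most $K+1$ intervals. By (9) and (10),
$$\int_0^Tg(\Delta(t))\,dt-V_KT\ge-3\bar\mu b\sqrt R-(K+1)V_KM .$$
This proves (5).

### C. Equilibrium

Divide (4) and (5) by $T$ and use Assumption 2. This gives $J(\pi^*,\sigma)\le V_K\le J(\pi,\sigma^*)$ almost surely, and proves Theorem 1.

The same inequalities hold for the limit superior of the expected time average, which is the criterion used in [1]. Indeed, (5) is deterministic, and under $\pi^*$ the penalty is bounded by $g(M)$, so the reverse Fatou lemma applies.

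## VI. Numerical Results

The table evaluates Theorems 2 and 3 for parallel links with $A^{\max}=10^4A^{\rm avg}$. The entries are average ages in units of $A^{\rm avg}$. The i.i.d. entry for $K=1$ follows from [1].

| $K$ | Adaptive attack | Best i.i.d. attack |
|---|---|---|
| 1 | 99.0 | 99.0 |
| 2 | between 57.0 and 57.8 | at most 20 |
| 3 | between 40.3 and 40.9 | at most 9.5 |
| 4 | between 31.2 and 31.7 | at most 7.2 |

Under the i.i.d. assumption, four links appear to reduce the age by a factor of more than 13. The reduction that can be guaranteed against an adaptive attacker is less than 3.2.

## VII. Conclusion

We solved the jamming game of [1] for history-dependent attackers with a sample-path budget, on arbitrary networks of identical links and with arbitrary nondecreasing age penalties. The system needs only link-disjoint paths, and the attacker needs only one minimum cut. For the average age, the system should wait longer as more of its routes are jammed.

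We do not claim that the equilibrium is unique. Links with different jamming limits or costs, positive transmission times, and attackers who can jam an unused link are outside our model and remain open.

## Appendix

### A. Proof of Lemma 1

The point $\mu=0$, $L_j=M/K$, $\lambda=\frac KMG(\frac MK)$ is feasible, and this $\lambda$ is at most $g(M)$. Constraint (1) gives $\mu\le\lambda M/m$. The minimum is therefore attained, by compactness.

Suppose that a minimizer has $\mu=0$. Let $\bar L\ge M/K$ be the mean of $L_1,\dots,L_K$. By (2) and convexity, $G(\bar L)\le\lambda\bar L$. Since $G(x)/x$ is nondecreasing, we may replace every $L_j$ by $M/K$.

Suppose instead that $\mu>0$. Then $f_0(0)>0$. Replace $L_0$ by the smallest zero of $f_0$, which is positive. By convexity, $f_0$ decreases on $[0,L_0]$, and hence so does every $f_j$. Replacing each $L_j$ by $\max\{L_j,L_0\}$ preserves (2) and (3). ∎

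### B. Proof of Lemma 2

Part 1 holds because $\ell_n-1$ labels cannot cover $\{1,\dots,\ell_n\}$.

We claim that the last $\ell_n$ labels up to step $n$ are positive and distinct. If $\ell_n\ge1$, then $\ell_n-1\le\ell_{n-1}$, so the $\ell_n-1$ preceding labels are positive and distinct by induction. The label $a_n$ is positive and differs from all of them. This proves the claim. Since all labels are at most $K$, part 2 follows.

For part 3, let $j\ge1$ and suppose that $a_n=j+1$. The preceding $\ell_n-1$ labels then contain $j$ but not $j+1$. Hence $j$ has occurred since the previous occurrence of $j+1$, or since the start if there was none. If $c_j$ counts the label $j$ in any initial segment, it follows that $c_1\ge\dots\ge c_K\ge c_{K+1}=0$. Summation by parts gives
$$\sum_rf_{a_r}(L_{a_r})=c_0f_0(L_0)+\sum_{k=1}^K(c_k-c_{k+1})\sum_{j=1}^kf_j(L_j),$$
which is nonpositive by (1) and (2). ∎

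### C. Proof of Lemma 4

Put $y_j=\min\{x_j,M\}$. In a rest, (9) gives $P-\mu D\ge f_0(y_1)\ge0$.

In a pursuit, each new crossing link differs from the links being held. If a $K$-th interval begins, the whole cut is held until $M$ time units after the start, so the next crossing ends the episode. Thus there are $k\le K$ intervals, and $e\le KM$. Interval $j$ uses jamming time at most $jy_j$. By (9),
$$P-\mu D\ge\sum_{j=1}^kf_j(y_j).$$

If the episode ends before $M$ time units have passed, this sum is nonnegative by the stopping rule. Otherwise, $\sum_{j\le k}y_j\ge M$, and all shorter nonempty prefix sums are negative.

Suppose that the full sum is also negative. Since the episode is a pursuit, there is $z\in[0,M]$ with $f_0(z)<0$. This implies $V_K>0$ and $f_j(z)<0$ for all $j$. Take $L_j=y_j$ for $1\le j\le k$, and $L_j=z$ for every other $j$. Then (3) holds, and (1) and (2) hold strictly. We could therefore decrease $\lambda$ below $V_K$, which is a contradiction. ∎

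### D. Proof of Theorem 2

Here $f_j(x)=x^2/2-(\lambda+j\mu)x+\mu m$, and $\beta_j$ is its larger root. Lemma 1 gives $V_K\le M/(2K)$. Also $V_K>0$, since $\lambda=0$ forces $\mu=0$ by (1), and then (2) contradicts (3).

*The value.* Let $(\lambda,\mu,L)$ be feasible. Constraint (1) implies $2\mu m\le\lambda^2$. The slopes
$$s_j=f_j'(\beta_j)=\sqrt{(\lambda+j\mu)^2-2\mu m}$$
are positive and nondecreasing in $j\ge1$. By convexity, $L_j-\beta_j\le f_j(L_j)/s_j$. Summation by parts and (2) give $\sum_{j\ge1}f_j(L_j)/s_j\le0$. Thus (3) implies (6).

Conversely, suppose that (6) holds with $\lambda\le M$. Take $L_0=\lambda$ and $L_j=\min\{\beta_j,M\}$. We have $f_j(\lambda)\le f_0(\lambda)\le0$, so $f_j\le0$ on $[\lambda,\beta_j]$. Hence (1)–(3) hold. This proves the formula for $V_K$.

*The policy.* The thresholds are nondecreasing, and $\beta_0\le X_n\le M$. If $k_n<K$, the sending rule gives $X_n\le\beta_{k_n}$.

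If $k_n=K$, let $t_1<\dots<t_K\le S_{n-1}$ be the times at which the busy paths were last used. At least $j$ paths were busy at time $t_{j+1}$, so $t_{j+1}-t_j\ge\beta_j$. Therefore
$$X_n\le t_1+M-t_K\le M-\sum_{j=1}^{K-1}\beta_j\le\beta_K .$$
In both cases $f_{k_n}(X_n)\le0$, and summing (8) proves (4).

*Part (a).* For $\lambda\le M$, the inequality $\beta_1\ge M$ is equivalent to $f_1(M)\le0$. Since $m\le M$, the best price is $\mu=\lambda^2/(2m)$. The condition becomes $(M-\lambda)^2\le\lambda^2M/m$, which gives the stated value.

*Part (b).* At $\lambda=w$ and $\mu=w^2/(2m)$, we have $\beta_j\ge2j\mu$, so (6) holds. Conversely, $\beta_j\le2(\lambda+j\mu)$ and (6) give
$$M\le2KV_K+\frac{K(K+1)V_K^2}{2m}.$$
Hence $w^2\le V_K^2+\frac{4m}{K+1}V_K\le\big(V_K+\frac{2m}{K+1}\big)^2$.

*Part (c).* At $\lambda=M/(2K)$ and $\mu=0$, the sum in (6) equals $M$. Its derivative in $\mu$ is $K(K+1-m/\lambda)$. If $m<\frac{K+1}{2K}M$, a small positive $\mu$ makes (6) strict, so $V_K<M/(2K)$.

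Now let $m\ge\frac{K+1}{2K}M$ and $\lambda<M/(2K)$, and take any allowed $\mu$. For $j\ge(K+1)/2$, put
$$y=\frac{j\mu}{\lambda},\qquad z=\frac{(K+1-j)\mu}{\lambda},\qquad \delta=y^2-z^2\ge0 .$$
Since $m\ge(K+1)\lambda$, we have $2(y+z)\le2\mu m/\lambda^2\le1$. Therefore
$$\frac{\beta_j+\beta_{K+1-j}}{\lambda}\le2+y+z+\sqrt{(1-z)^2+\delta}+\sqrt{(1-y)^2-\delta}\le4 .$$
The last step uses concavity of the square root and $(1-z)^2\ge(1-y)^2$. Thus $\sum_j\beta_j\le2K\lambda<M$, and (6) fails. ∎

### E. Proof of Theorem 3

*Upper bound.* Let $\gamma_j=m\,p^{-2^{j-K}}$ for $0\le j\le K$. These numbers increase, $\gamma_K=M$, and $\gamma_j^2=m\gamma_{j+1}$. Send a new sample as soon as $N(t)<K$ and $\Delta(t)\ge\gamma_{N(t)}$.

Let $A_n$ be the duration of the jam triggered by sample $n$. If $i_n=i$, then
$$X_n\ge\gamma_i,\qquad X_{n+1}\le\max\{\gamma_i,\min\{A_n,\gamma_{i+1}\}\}.$$
The duration $A_n$ is independent of the past. Hence the conditional mean of $X_{n+1}^2$ is at most $\gamma_i^2+m\gamma_{i+1}=2\gamma_i^2$.

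Let $u_i$ be the expected number of samples in $(0,T]$ with $i_n\ge i$. Then $u_0\le T/\gamma_0$. Charge each sample $n'$ with $i_{n'}\ge i+1$ to the sample $n$ that triggered the most recent jam still in progress. The other jams were already in progress at $S_n$, so $i_n\ge i$. Each sample charged to $n$ ends an update interval of length at least $\gamma_{i+1}$ inside $[S_n,S_n+A_n]$. Thus $n$ is charged at most $A_n/\gamma_{i+1}$ times, and
$$u_{i+1}\le u_i\,m/\gamma_{i+1}.$$
It follows that $u_i\gamma_i^2\le u_0\gamma_0^2\le T\gamma_0$ for all $i$. Therefore
$$\mathbb E\int_0^T\Delta(t)\,dt\le\frac{\gamma_0^2}{2}+\sum_{i=0}^{K-1}u_i\gamma_i^2\le\frac{\gamma_0^2}{2}+K\gamma_0T .$$
Since $\gamma_0=Mp^{1-2^{-K}}$, the upper bound follows.

*Lower bound.* Let each jam last $M$ with probability $p$, and $0$ otherwise. Set $\alpha_0=1$. Let $\alpha_j$ be the root in $(0,\alpha_{j-1})$ of
$$(1-p)\alpha_j^2+p(1+\alpha_{j-1})\alpha_j=p\alpha_{j-1}. \tag{11}$$
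With $c_j=(1-p)\alpha_j+p\alpha_{j-1}$, equation (11) says that $\alpha_j=c_j/(1+c_j)$. Hence, for all real $x$ and $u$,
$$x^2+c_j(u-x)^2\ge\alpha_ju^2. \tag{12}$$

Fix any policy and a time window of length $M$. The transmissions that lower the age divide the window into gaps $x_1,x_2,\ldots$. The integral of the age over the window is at least $\frac12\sum x_r^2$.

A jam of length $M$ that starts in the window lasts until the window ends. After $r$ gaps, let $v_r$ be the remaining time, and let $j_r$ be $K$ minus the number of such jams so far. Define
$$Z_r=x_1^2+\dots+x_r^2+\alpha_{j_r}v_r^2,$$
and keep it constant once the window ends.

If $j_r\ge1$, condition on the next gap and apply (12). If $j_r=0$, the next gap is $v_r$ and $Z$ does not change. Thus $Z$ is a bounded submartingale, and $\mathbb E\sum x_r^2\ge Z_0=\alpha_KM^2$. The expected average age is therefore at least $\alpha_KM/2$.

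Finally, (11) gives $\alpha_j^2+2p\alpha_j\ge p\alpha_{j-1}$, that is, $(\alpha_j+p)^2\ge p(\alpha_{j-1}+p)$. By induction, $\alpha_K+p\ge p^{1-2^{-K}}$. ∎

### F. Proof of Theorem 4

*Part (a).* Edmonds' theorem [13] states that if at least $K$ links must be removed to separate any node from $s$, then there are $K$ link-disjoint spanning arborescences rooted at $s$. Use them in place of the paths in Section V-A. All receivers then have the same age, and (4) holds. For the converse, apply Theorem 1(ii) to a receiver whose minimum cut is $K$.

*Part (b).* Let the receivers be $1,\dots,\nu$, where $\nu=k^2+2k$. Add a node $u_U$ for each set $U$ of $k$ receivers, and nodes $v_W,v'_W$ for each set $W$ of $k+1$ receivers. The links are
$$s\to u_U,\qquad u_U\to v_W\ \ (U\subset W),\qquad v_W\to v'_W,\qquad v'_W\to i\ \ (i\in W).$$
Receiver $i$ has $K=\binom{\nu-1}{k}$ incoming links. The paths through $U\not\ni i$ and $W=U\cup\{i\}$ are link-disjoint, so its minimum cut is $K$.

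Call a transmission *useful* if it raises a stamp. The attacker jams for $M$ after every useful transmission. Each link carries each sample usefully at most once, so $E(T)\le m\,n(T)$. Each link makes at most $Q=T/M+1$ useful transmissions in $[0,T]$.

Trace a stamp increase at receiver $i$ back to the useful transmissions that carried that stamp on $v_W\to v'_W$ and on $s\to u_U$. If $i\in U$, charge the increase to the transmission on $s\to u_U$. Such a transmission is charged at most $k$ times. Otherwise, charge it to the transmission on $v_W\to v'_W$. That transmission determines $U$, and hence $\{i\}=W\setminus U$, so it is charged at most once.

The mean number of stamp increases per receiver is therefore at most
$$\frac Q\nu\left[k\binom\nu k+\binom{\nu}{k+1}\right]=QK\left[\frac{k}{\nu-k}+\frac1{k+1}\right]=\frac{2QK}{k+1}.$$
A receiver with $z$ increases has $\int_0^T\Delta(t)\,dt\ge T^2/(2(z+1))$. By convexity in $z$, the long-run age averaged over the receivers is at least $(k+1)M/(4K)$. By Theorem 2(c), this equals $\frac{k+1}{2}V_K$. ∎

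## References

[1] Y. Xiao and Y. Sun, "A dynamic jamming game for real-time status updates," arXiv:1803.03616, 2018.

[2] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012.

[3] Y. Sun, E. Uysal-Biyikoglu, R. D. Yates, C. E. Koksal, and N. B. Shroff, "Update or wait: How to keep your data fresh," *IEEE Trans. Inf. Theory*, vol. 63, no. 11, 2017.

[4] G. D. Nguyen, S. Kompella, C. Kam, J. E. Wieselthier, and A. Ephremides, "Impact of hostile interference on information freshness: A game approach," in *Proc. WiOpt*, 2017.

[5] S. Banerjee and S. Ulukus, "The freshness game: Timely communications in the presence of an adversary," arXiv:2302.14024, 2023.

[6] P. Kaswan and S. Ulukus, "How robust are timely gossip networks to jamming attacks?" arXiv:2303.11310, 2023.

[7] S. Kriouile, M. Assaad, D. Gündüz, and T. Soleymani, "Optimal denial-of-service attacks against status updating," arXiv:2403.04489, 2024.

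[8] N. Akar and S. Ulukus, "Age of information in a single-source generate-at-will dual-server status update system," arXiv:2404.01229, 2024.

[9] B. T. Bacinoglu, Y. Sun, E. Uysal, and V. Mutlu, "Optimal status updating with a finite-battery energy harvesting source," arXiv:1905.06679, 2019.

[10] A. Arafa, J. Yang, S. Ulukus, and H. V. Poor, "Age-minimal transmission for energy harvesting sensors with finite batteries: Online policies," arXiv:1806.07271, 2018.

[11] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific J. Math.*, vol. 6, no. 1, 1956.

[12] M. J. Neely, *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

[13] J. Edmonds, "Edge-disjoint branchings," in *Combinatorial Algorithms*, R. Rustin, Ed., 1973.

[14] R. Ahlswede, N. Cai, S.-Y. R. Li, and R. W. Yeung, "Network information flow," *IEEE Trans. Inf. Theory*, vol. 46, no. 4, 2000.

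[15] L. Zosin and S. Khuller, "On directed Steiner trees," in *Proc. ACM-SIAM SODA*, 2002.
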